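# Optimal Barren Plateau Bounds for Dissipative Quantum Neural Networks of Any Connectivity and Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharma, Cerezo, Cincio, and Coles proved that dissipative quantum neural networks (DQNNs) with fully connected random perceptrons have barren plateaus for two particular cost functions. Here we prove a bound that holds for every connectivity, every observable, and mixed inputs. If each perceptron reads at least $m$ qubits, the gradient variance shrinks by a factor of about $\frac32 2^{-m}$ per layer, whatever the width, and this rate is optimal. For balanced training data the variance is $2^{-\Omega(mL)}$ in all $L$ layers, including the last. For fully connected networks of width $n$ we determine the variance up to a relative error $\mathcal O(2^{-n})$. With one hidden layer, the true decay exponents are already twice those previously proved.

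---

*Introduction.—* Vanishing gradients were a long-standing obstacle to training deep classical networks. Quantum neural networks have their own version of the problem, the barren plateau, in which the gradient at a random initial point is exponentially small in the number of qubits [1,2]. Gradients must be estimated from measurements, so their scaling limits which architectures can be used at large size.

In a dissipative quantum neural network (DQNN) [3], unitary perceptrons couple each layer of qubits to a fresh layer, and the old layer is then discarded. Sharma, Cerezo, Cincio, and Coles [4] studied DQNNs of width $n$ whose perceptrons are exact 2-designs reading the whole preceding layer. Their main theorem bounds the gradient variance by $\mathcal O(4^{-n})$ for a global fidelity cost and by $\mathcal O(2^{-n})$ for a local one. These bounds assume pure training states, do not depend on depth, and have no matching lower bounds. Arbitrary Hamiltonians, mixed states, and costs that compare marginals were left open. Perceptrons of small fan-in were treated for two specific architectures.

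Later work has clarified related models. Entanglement with discarded qubits can cause barren plateaus [5]. A single fully connected layer is a sequential circuit, and gradient variances of such circuits have been studied for matrix product states [6–8]. For random two-qubit gates with single-qubit nonunital noise, Mele *et al.* [9] proved exponential decay in the Pauli weight of the observable and in the distance from the measurement. Shtanko and Sharma [10] showed that global Haar unitaries with replacement noise forget their input exponentially in the circuit volume. Moments of random channels are studied in Ref. [11]. In the other direction, resets can prevent cost concentration [12] and protect gradients near the output of geometrically local circuits, including DQNNs [13], although many parameters may remain untrainable [14]. To our knowledge, these results do not give the joint dependence on fan-in and depth for an arbitrarily wired DQNN, or the true rates in the setting of Ref. [4].

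Here we obtain both, and we settle the three open cases above. Our proofs use the standard identity–swap expansion of random circuits [15,16], which Napp applied to gradients [17], and the orthogonality of Pauli terms used in Ref. [9]. The new ingredients are two estimates on this expansion that do not depend on the wiring. One bounds the weight that crosses a layer. The other tracks purity through a partly applied layer.

*Preliminaries.—* The network has layers $0,\dots,L$ of arbitrary widths. Layer $0$ holds the input and layer $L$ has $n$ qubits. The channel $\Phi_l$ prepares layer $l$ in $|0\dots0\rangle$, applies a fixed sequence of perceptrons, and traces out layer $l-1$. We write $\Phi=\Phi_L\circ\dots\circ\Phi_1$.

A perceptron of layer $l$ is a unitary on at least $m\ge1$ qubits of layer $l-1$ (its inputs) and at least one qubit of layer $l$ (its outputs). Every qubit of layer $l$ must be an output of some perceptron. The wiring is otherwise arbitrary. We call the network *fully connected* if all widths equal $n$ and the $j$th perceptron $V_j^l$ acts on all of layer $l-1$ and on qubit $j$ of layer $l$, for $j=1,\dots,n$. This is the setting of Ref. [4], and it has $m=n$.

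The cost is

$$
C=\frac1N\sum_{x=1}^N \mathrm{Tr}[O_x\Phi(\rho_x)],\qquad O_x=\sum_P c_{x,P}P, \tag{1}
$$

where the $\rho_x$ are arbitrary states, the $O_x$ are arbitrary Hermitian operators, and $P$ runs over Pauli strings. The *global* and *local* costs of Ref. [4] correspond to

$$
O_x^G=\mathbb 1-|\phi_x\rangle\langle\phi_x|,\qquad O_x^L=\mathbb 1-\frac1n\sum_{i=1}^n|\psi_{x,i}\rangle\langle\psi_{x,i}|_i . \tag{2}
$$

We call the data *balanced* if $\sum_xO_x\propto\mathbb 1$. An example is binary classification with $O_x=\pm O$ and two classes of equal size.

Fix $0\le\eta\le1/5$. A random unitary $V$ on $M$ qubits is an *$\eta$-design* if its two-copy channel $\langle V^{\otimes2}(\cdot)V^{\dagger\otimes2}\rangle$ is within $\eta8^{-M}$ of the Haar one in diamond norm, and is unchanged by $V\to QV$ for every Pauli string $Q$. Exact 2-designs are the case $\eta=0$. Nearest-neighbor random circuits with $\mathcal O(M(M+\log(1/\epsilon)))$ Haar two-qubit gates reach diamond distance $\epsilon$ [18]. For fixed $\eta>0$, it therefore suffices to use $\mathcal O(M^2)$ gates followed by a uniformly random Pauli string.

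Our bounds involve

$$
\kappa=\frac{3(1+\eta)}{2^{m+1}+2^{-m}},\qquad q=\frac{1+\eta}{2-2^{-2m-1}},\qquad \|O\|_q^2=\frac1N\sum_x\sum_{P\ne\mathbb 1}q^{|P|}c_{x,P}^2, \tag{3}
$$

where $|P|$ counts the nonidentity letters of $P$. Note that $\kappa\le\min\{\frac952^{-m},(\frac45)^m\}$ and $\frac12\le q\le\frac{16}{25}$.

*Random parameterized quantum circuits.—* Let $\theta^\nu$ be the angle of a gate $e^{-i\theta^\nu\Gamma/2}$ inside a perceptron of layer $l$, which we call the *marked* perceptron. Splitting its circuit at this gate gives

$$
V=BA,\qquad \partial_\nu V=-\tfrac i2B\Gamma A .
$$

Let $D$ be the dimension on which $V$ acts. We take $A$, $B$, and all other perceptrons to be independent, and we require one of the following conditions:

- (i) $A$ is an $\eta$-design and $\mathrm{Tr}[\Gamma^2]\le D$.
- (ii) $B$ is an $\eta$-design and $\|\Gamma\|_\infty\le1$.

Reference [4] assumes (i) with $\eta=0$, and also that $B$ is a 2-design. All proofs are in the Supplemental Material.

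**Theorem 1.** *Consider a DQNN with any wiring of fan-in at least $m$. Suppose the marked perceptron satisfies (i) or (ii) and all other perceptrons are $\eta$-designs. Then*

$$
\mathrm{Var}[\partial_\nu C]\le\langle(\partial_\nu C)^2\rangle\le 2K\,2^{-m}\kappa^{L-l}\,\pi_l\,\|O\|_q^2 . \tag{4}
$$

*One may take $\pi_l=1$ always, $\pi_l=7\cdot2^{-m}$ if $l\ge2$, and $\pi_l=\kappa^{l-1}$ if the data are balanced. The constant is $K=1$, unless $l=L$ and $B$ is not an $\eta$-design. In that case $K=4^k$, where $k$ is the number of outputs of the marked perceptron.*

The last factor in Eq. (4) satisfies

$$
\|O\|_q^2\le\max_x\|O_x\|_\infty^2,\qquad \|O^G\|_q^2\le0.41^n,\qquad \|O^L\|_q^2=\frac q{4n}. \tag{5}
$$

Setting $m=n$ thus improves both bounds of Ref. [4] and extends the barren plateau to arbitrary Hamiltonians and mixed inputs. The global cost has a barren plateau for every wiring, even at $m=1$. With $\pi_l=1$, the layers before $l$ may be arbitrary fixed channels, since they only change the input states.

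The proof also covers the cost $C_T=\mathrm{Tr}[(\Phi(\rho)_T-\sigma)^2]$, which compares the output marginal on a set $T$ with a target state $\sigma$. With either of the first two values of $\pi_l$,

$$
\langle(\partial_\nu C_T)^2\rangle\le10\,\kappa^{L-l+1}\pi_l . \tag{6}
$$

For balanced data, Eq. (4) no longer decays only with the distance from the output:

$$
\mathrm{Var}[\partial_\nu C]\le2K\,2^{-m}\kappa^{L-1}\|O\|_q^2\le2K\,(4/5)^{mL}\|O\|_q^2 . \tag{7}
$$

For bounded observables and bounded $K$, the variance is therefore superpolynomially small in *every* layer once $mL=\omega(\log n)$. This includes local costs with constant-size perceptrons. It is consistent with the lower bounds of Refs. [9,13], which concern a single input state.

Equation (7) also constrains unbalanced data. Let $\bar O$ and $\bar\rho$ be the averages of $O_x$ and $\rho_x$. Then $C$ is the sum of $\mathrm{Tr}[\bar O\Phi(\bar\rho)]$ and a balanced cost with observables $O_x-\bar O$. Only the balanced part depends on which input is paired with which target.

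We now compute the variance for fully connected networks. Put $m=n$ and $\eta=0$ in Eq. (3), and define

$$
a=\frac{2(4^n-1)}{4^{n+1}-1},\qquad \lambda=\kappa(1-a^n),\qquad \gamma=\frac{\mathrm{Tr}[\Gamma^2]}D-\frac{\mathrm{Tr}[\Gamma]^2}{D^2}.
$$

Thus $\lambda\sim\frac322^{-n}$, and $\gamma=1$ for a Pauli rotation. The data enter through $R_P=\frac1N\sum_xc_{x,P}\rho_x$ and the numbers

$$
\tau_P=\mathrm{Tr}[R_P]^2,\qquad p_P=\lambda^{l-1}\mathrm{Tr}[R_P^2]+a^n\frac{1-\lambda^{l-1}}{1-\lambda}\tau_P . \tag{8}
$$

Let $f(P)$ and $r(P)$ be the first and last nonidentity positions of $P$.

**Theorem 2.** *Consider a fully connected DQNN with marked perceptron $V_j^l$. Suppose $A$, $B$, and all other perceptrons are independent 2-designs. Then*

$$
\mathrm{Var}[\partial_\nu C]=\big(1+\mathcal O(2^{-n})\big)\,\frac{\gamma}{2^{n+1}}\sum_{P\ne\mathbb 1}2^{-r(P)}s_P, \tag{9}
$$

*where the implied constant is absolute and*

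$$
s_P=\begin{cases}
\lambda^{L-l}\,(1-2^{j-n-1})\,(p_P-2^{-n-j}\tau_P), & l<L,\\[2pt]
p_P+\big(2^{\min\{f(P),j\}}-3\big)2^{-n-1}\tau_P, & l=L,\ r(P)\ge j,\\[2pt]
0, & l=L,\ r(P)<j.
\end{cases}
$$

*For $\gamma=1$, one pure input, and a product target, the variance has the following order, up to absolute constant factors as $n\to\infty$. For any other training set, the entries are upper bounds.*

| Position of the parameter | Global cost | Local cost |
|---|---|---|
| $l=L=1$ | $(n-j+1)\,8^{-n}$ | $n^{-2}\,2^{-n-j}$ |
| $l=L\ge2$ | $j(n-j+1)\,16^{-n}$ | $n^{-2}\,4^{-n}$ |
| $1=l<L$ | $n\,8^{-n}\lambda^{L-1}$ | $n^{-2}\,2^{-n}\lambda^{L-1}$ |
| $1<l<L$ | $n\,16^{-n}\lambda^{L-l}$ | $n^{-2}\,4^{-n}\lambda^{L-l}$ |

Reference [4] gives $\mathcal O(4^{-n})$ throughout the global column and $\mathcal O(2^{-n})$ throughout the local one. The transfer-matrix calculation within a single layer is of the kind used for matrix product states in Refs. [6–8]. In particular, $a$ is the decay factor found by Barthel and Miao [8].

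Fully connected networks also show that Theorem 1 is optimal. Take any width $m\ge1$, $j=1$, $\gamma=1$, and $O_x=\pm Z_1$. Then, exactly,

$$
\mathrm{Var}[\partial_\nu C]=q^22^{-m}\lambda^{L-l}\big(p_{Z_1}-2^{-m-1}\tau_{Z_1}\big)\ \ge\ \tfrac18\,2^{-m}\lambda^{L-l}p_{Z_1}. \tag{10}
$$

One pure input gives $p_{Z_1}=1$ for $l=1$ and $p_{Z_1}\ge2^{-m}$ for $l\ge2$. Two orthogonal pure inputs with opposite signs give $p_{Z_1}=\lambda^{l-1}/2$. Since $\lambda\ge(1-2^{-m})\kappa$, all three forms of Eq. (4) with $\eta=0$ are attained, up to an absolute constant and a factor $1-2^{-m}$ per layer.

An unconnected second block pads this example to any width $n\ge2m$. If $mL=\mathcal O(\log n)$, every layer of it has a parameter with inverse-polynomial variance on a balanced task. The condition $mL=\omega(\log n)$ therefore cannot be weakened.

In the output layer, the exponent is tight for every wiring. Suppose the marked perceptron has exactly $m$ inputs and one output, which it shares with no other perceptron. If $A$, $B$, and all other perceptrons are 2-designs and $N=1$, the local cost obeys

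$$
\mathrm{Var}[\partial_\nu C]\ge\frac{\gamma\,4^{-m}}{32n^2}. \tag{11}
$$

For $L\ge2$, Eq. (4) gives the upper bound $\mathcal O(4^{-m}/n)$. As in Refs. [12,13], the lower bound comes from the freshly prepared qubit.

*Parameter matrix multiplication.—* In the training method of Ref. [3], all perceptrons move at once according to $V\to e^{isH_V}V$. Following Ref. [4], we take $H_V$ Hermitian with $\mathrm{Tr}[H_V^2]$ at most the dimension of $V$, and we evaluate $\partial_sC$ at $s=0$. Holding the $H_V$ fixed, Ref. [4] obtained $\mathrm{Var}[\partial_sC]\in\mathcal O(2^{-n})$ for both costs in Eq. (2).

**Theorem 3.** *Let the perceptrons be independent $\eta$-designs, each with one output and at least $m$ inputs, with at most $w$ perceptrons per layer.*

*(a) For fixed $H_V$ and $\pi_l$ as in Theorem 1,*

$$
\langle(\partial_sC)^2\rangle\le32\,w^2\,2^{-m}\|O\|_q^2\Big(\sum_{l=1}^L\sqrt{\kappa^{L-l}\pi_l}\Big)^2 .
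$$

*(b) For fixed $H_V$, a fully connected network, and $\eta=0$, the global and local costs give $\mathcal O(n^38^{-n})$ and $\mathcal O(n^{-2}2^{-n})$, respectively, if $L=1$. They give $\mathcal O(n^416^{-n})$ and $\mathcal O(4^{-n})$ uniformly in $L\ge2$.*

*(c) If the $H_V$ depend arbitrarily on the perceptrons, these bounds hold after multiplication by $4^M$, where $M$ is the largest number of qubits in a perceptron.*

Part (c) is relevant because Ref. [3] computes $H_V$ from the current network. For the global cost of a fully connected network, even the steepest admissible direction has mean squared slope $\mathcal O(n^32^{-n})$.

*Conclusions.—* We have shown that fan-in and depth alone bound the gradients of a randomly initialized DQNN, and that the fully connected network of width $m$ essentially attains the bound for fan-in $m$. For balanced data, inverse-polynomial gradients require $mL=\mathcal O(\log n)$.

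These results concern independent random perceptrons at initialization. They do not cover shared parameters or structured perceptrons such as the SWAP-based examples of Ref. [4]. Moreover, a particular wiring may have smaller hidden-layer gradients than Eq. (4) indicates. It would be useful to know how much structure an initialization needs in order to avoid the loss of a factor $\kappa$ per layer.

---

# Supplemental Material

Section A treats a single perceptron and Section B a single layer. Sections C, D, and E prove Theorems 1, 2, and 3, together with Eqs. (5), (6), (10), and (11).

## A. Preliminaries

**Two-copy operators.** For a Hermitian operator $W$ on two copies of a system, write $W[X]=\mathrm{Tr}[W(X\otimes X)]$. Write $W\preceq W'$ if $W[X]\le W'[X]$ for all Hermitian $X$. Let $F_S$ swap the two copies of the qubits in $S$, and let $X_S$ be the partial trace of $X$ onto $S$. Then

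$$
F_S=2^{-|S|}\sum_{R\text{ on }S}R\otimes R,\qquad F_S[X]=\mathrm{Tr}[X_S^2], \tag{A1}
$$

where $R$ runs over Pauli strings. In particular $F_\emptyset=\mathbb 1$ and $\mathbb 1[X]=\mathrm{Tr}[X]^2$.

The order $\preceq$ is preserved by $\Lambda\otimes\Lambda$ for any Hermiticity-preserving linear map $\Lambda$, and by averaging. It is also preserved by tensoring with $R\otimes R$ on a further set $E$ of qubits, since

$$
(W\otimes R\otimes R)[X]=W\big[\mathrm{Tr}_E[RX]\big]
$$

and $\mathrm{Tr}_E[RX]$ is Hermitian. By Eq. (A1), the same holds for tensoring with swaps.

A *configuration* $(S,Q)$ is the operator $F_S\,(Q\otimes Q)$, where $Q$ is a Pauli string supported outside $S$. It has operator norm one.

**Haar averages.** Let a perceptron act on a set $U$ of $M\ge m+1$ qubits. Put $D=2^M$ and $\Omega_U=F_U-\mathbb 1/D$, so that $0\preceq\Omega_U\preceq F_U$. The two-copy Haar average $\mathcal T$ is the orthogonal projection onto the span of $\mathbb 1$ and $F_U$. Hence

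$$
\mathcal T(Y\otimes Y)=\frac{\mathrm{Tr}[Y^2]}{D^2-1}\,\Omega_U\qquad\text{for traceless Hermitian }Y. \tag{A2}
$$

For a configuration $W=(S,Q)$ on $U$ with $|S|=t$, Eqs. (A1) and (A2) give

$$
\mathcal T(W)=\begin{cases}2^{-t}\mathbb 1+b_t\Omega_U=a_t\mathbb 1+b_tF_U, & Q=\mathbb 1,\\[4pt] \dfrac{2^tD}{D^2-1}\,\Omega_U, & Q\ne\mathbb 1,\end{cases}
\qquad b_t=a_{M-t}=\frac{2^t-2^{-t}}{2^M-2^{-M}} . \tag{A3}
$$

Let $\beta$ be the coefficient of $\Omega_U$ in Eq. (A3). Then $\beta=0$ for $W=\mathbb 1$, and $\beta\ge1/D$ otherwise. We define two weights:

- $\alpha=a_t$ if $Q=\mathbb 1$, and $\alpha=0$ otherwise.
- $\tilde\beta=1$ if $W=F_U$, and $\tilde\beta=(1+\eta)\beta$ otherwise.

**Lemma 1.** *We always have $\alpha+\tilde\beta\le1$. Moreover:*

*(a) If $Q=\mathbb 1$ and $0<t<M$, then $\alpha\le2^{-t}$, $\tilde\beta\le\frac35$, and $\alpha+\tilde\beta\le\frac9{10}$.*

*(b) If $Q=\mathbb 1$ and $t\le M-m$, then $\tilde\beta\le\kappa(1-\alpha)$.*

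*(c) If $|Q|=u\ge1$, then $\tilde\beta\le q^u$. If also $t=0$ and $u\le M-m$, then $\tilde\beta\le2^{-m}q^u$.*

*Proof.* (a) We have $a_t=2^{-t}-b_t/D\le2^{-t}$, and so $b_t=a_{M-t}\le\frac12$. Also

$$
a_t+b_t=\frac{2^t+2^{M-t}}{2^M+1}\le\frac{2+2^{M-1}}{2^M+1}\le\frac45 .
$$

Now use $\eta\le\frac15$.

(b) The case $t=0$ is trivial. For $1\le t\le M-m$,

$$
\frac{b_t}{1-a_t}=\frac{2^t+1}{2^M+2^{t-M}}\le\frac{2^t+1}{2^{m+t}+2^{-m}}\le\frac3{2^{m+1}+2^{-m}} .
$$

The first inequality holds because the denominator increases with $M\ge m+t$. The second holds because $(z+1)/(2^mz+2^{-m})$ decreases in $z>0$.

(c) Since $D\ge2^{m+1}$, we have $\tilde\beta=(1+\eta)2^{t-M}D^2/(D^2-1)\le2^{t-M+1}q$. Both claims follow from $t\le M-u$ and $2^{1-u}q\le q^u$.

The remaining cases $W=\mathbb 1$ and $W=F_U$ have $\alpha+\tilde\beta=1$. ∎

In the Heisenberg picture, differentiation replaces the marked perceptron by the map

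$$
\mathcal V'(Y)=\partial_\nu(V^\dagger YV)=A^\dagger\,\mathcal D(B^\dagger YB)\,A,\qquad \mathcal D(Y)=\tfrac i2[\Gamma,Y].
$$

**Lemma 2.** *Let $W$ be a configuration on $U$.*

*(a) If $V$ is an $\eta$-design, then $\langle V^{\dagger\otimes2}WV^{\otimes2}\rangle\preceq\alpha\mathbb 1+\tilde\beta F_U$.*

*(b) Under (i) or (ii), $\langle\mathcal V'\otimes\mathcal V'\rangle(W)\preceq\frac65\tilde\beta F_U$.*

*(c) Under (i) with $\eta=0$, $\langle\mathcal V'\otimes\mathcal V'\rangle(W)\preceq\beta\,\Omega_U$.*

*(d) If $A$ and $B$ are both 2-designs, then $\langle\mathcal V'\otimes\mathcal V'\rangle(W)=\frac{\gamma D^2}{2(D^2-1)}\,\beta\,\Omega_U$.*

*Proof.* Since $\|X\otimes X\|_1\le D\,\mathrm{Tr}[X^2]$, an $\eta$-design satisfies

$$
\langle V^{\dagger\otimes2}W'V^{\otimes2}\rangle\preceq\mathcal T(W')+\eta D^{-2}\|W'\|_\infty F_U \tag{A4}
$$

for every Hermitian $W'$. The operators $\mathbb 1$ and $F_U$ commute with $V^{\otimes2}$, so (a) is exact for them. For the other configurations, (a) follows from Eqs. (A3) and (A4) and $\beta\ge1/D$.

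If $W=\mathbb 1$, both sides of (b)–(d) vanish, so let $W\ne\mathbb 1$. Assume (i), fix $B$, and put $W'=(\mathcal D\otimes\mathcal D)(B^{\dagger\otimes2}WB^{\otimes2})$. By Eq. (A1), $W$ is a nonnegative combination of terms $R\otimes R$. The operator $Y=\mathcal D(B^\dagger RB)$ vanishes for $R=\mathbb 1$. Otherwise it is traceless and

$$
\mathrm{Tr}[Y^2]\le\mathrm{Tr}[\Gamma^2]\le D=\mathrm{Tr}[R^2].
$$

Equation (A2) gives $\mathcal T(W')\preceq\beta\,\Omega_U$, which is (c). Since $\|W'\|_\infty\le\|\Gamma\|_\infty^2\le D$, the error term in Eq. (A4), applied to $A$, is at most $\eta\beta F_U$. This proves (b) under (i).

Under (ii), apply (a) to $B$. The map $\mathcal D\otimes\mathcal D$ annihilates $\mathbb 1$, and

$$
(\mathcal D\otimes\mathcal D)(F_U)[X]=\tfrac14\|[\Gamma,X]\|_2^2\le F_U[X].
$$

Conjugation by $A^{\otimes2}$ fixes $F_U$, so (b) follows.

For (d), averaging over $B$ leaves a multiple of $\mathbb 1$ plus $\frac\beta D\sum_{R\ne\mathbb 1}R\otimes R$. Expand $\Gamma$ in Pauli strings. The squares of its nonidentity coefficients sum to $\gamma$, and each nonidentity string anticommutes with $D^2/2$ strings. Therefore $\sum_R\mathrm{Tr}[\mathcal D(R)^2]=\gamma D^3/2$. Averaging over $A$ with Eq. (A2) gives (d). ∎

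## B. Propagation through one layer

Start with a configuration on layer $l$ and average over the perceptrons of that layer in reverse order. By Lemma 2(a), we obtain an upper bound in the order $\preceq$ if each perceptron performs the step

$$
(S,Q)\ \longmapsto\ \alpha\,(S\setminus U,\,Q)+\tilde\beta\,(S\cup U,\,Q|_{U^c}). \tag{B1}
$$

Here $\alpha$ and $\tilde\beta$ are the weights of the restriction of $(S,Q)$ to $U$. By Lemma 2(b), the marked perceptron performs the same step with the first branch deleted and the second multiplied by $\frac65$.

A *history* is a choice of branch at each step, and its weight is the product of the chosen coefficients. Let $S^-$ be the part of $S$ in layer $l-1$. Every qubit of layer $l$ belongs to some $U$, so all histories of nonzero weight end with $Q=\mathbb 1$. On the input $X\otimes|0\dots0\rangle\langle0\dots0|$, a final configuration takes the value $\mathrm{Tr}[X_{S^-}^2]$.

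**Lemma 3.** *The steps (B1) have the following properties.*

*(a) Starting from $(T,\mathbb 1)$ with $T$ in layer $l$, the history that always takes the first branch has weight at most $2^{-|T|}$ and ends at $S=\emptyset$. After any number of steps, the other histories have total weight at most $\kappa$.*

*(b) Start from $(\emptyset,P)$ with $P\ne\mathbb 1$ on layer $l$. Once some perceptron has met the support of $P$, the total weight is at most $2^{-m}q^{|P|-|Q|}$, where $Q$ is the part of $P$ not yet met.*

*(c) Let $\psi(S)=2^{-|S^-|}+6\cdot2^{-m}$. A step does not increase the weighted sum of $q^{|Q|}\psi(S)$.*

*Proof.* (a) Let $\alpha_1,\alpha_2,\dots$ be the coefficients along the first-branch history. Each qubit of $T$ is removed exactly once, and a step that removes $t$ qubits has $\alpha_i\le2^{-t}$. This proves the first claim.

Along this history $S^-=\emptyset$, so $t\le M-m$ and Lemma 1(b) applies. Every other history leaves it at some step $i$, and later steps do not increase total weight. These histories therefore have total weight at most

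$$
\sum_i\alpha_1\cdots\alpha_{i-1}\,\kappa(1-\alpha_i)\le\kappa .
$$

(b) Nothing changes until a perceptron meets the support of $P$. At that step $t=0$, and $u\le M-m$ because $P$ lies in layer $l$. Lemma 1(c) gives a factor $2^{-m}q^u$. Each later step that removes $u\ge0$ letters multiplies the total weight by at most $q^u$.

(c) If $Q$ meets $U$, the claim follows from Lemma 1(c) and $\psi(S\cup U)\le\psi(S)$. Otherwise let $t=|S\cap U|$. For $t=0$ or $t=M$ the step changes nothing. For $0<t<M$, Lemma 1(a) gives $\alpha\,2^{-|S^-\setminus U|}\le2^{-|S^-|}$. Since $U$ contains at least $m$ inputs,

$$
\psi(S\cup U)\le7\cdot2^{-m}. \tag{B2}
$$

Thus

$$
\alpha\,\psi(S\setminus U)+\tilde\beta\,\psi(S\cup U)\le2^{-|S^-|}+(6\alpha+7\tilde\beta)2^{-m}\le\psi(S),
$$

because $6\alpha+7\tilde\beta\le6\cdot\frac9{10}+\frac35=6$. ∎

For a random Hermitian operator $X$ on a layer, define

$$
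\mu(X)=\max_S\big\langle\mathrm{Tr}[X_S^2]\big\rangle ,
$$

where $S$ ranges over all subsets of the layer, including the empty one. The maximum is taken outside the average, which is why no width appears below.

**Lemma 4.** *Let $X$ be a random Hermitian operator on layer $l-1$, independent of $\Phi_l$, and let $P\ne\mathbb 1$. If layer $l$ is unmarked, then:*

*(a) $\mu(\Phi_l(X))\le\kappa\,\mu(X)$ whenever $X$ is traceless.*

*(b) $\langle\mathrm{Tr}[\Phi_l(X)_T^2]\rangle\le2^{-|T|}+\kappa$ whenever $X$ is a state.*

*(c) $\langle\mathrm{Tr}[P\,\Phi_l(X)]^2\rangle\le2^{-m}q^{|P|}\mu(X)$.*

*If layer $l$ is marked, then*

$$
\mu(\partial_\nu\Phi_l(X))\le\tfrac65\kappa\,\mu_*,\qquad \langle\mathrm{Tr}[P\,\partial_\nu\Phi_l(X)]^2\rangle\le\tfrac65\,2^{-m}q^{|P|}\mu_* \tag{B3}
$$

*with $\mu_*=\mu(X)$. If $\langle\mathrm{Tr}[X_T^2]\rangle\le2^{-|T|}+6\cdot2^{-m}$ for all $T$, one may instead take $\mu_*=7\cdot2^{-m}$.*

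*Proof.* Every final configuration has average value at most $\mu(X)$, and $\mu(X)\le1$ for states. The configuration $S=\emptyset$ has value $\mathrm{Tr}[X]^2$. So (a) and (b) follow from Lemma 3(a), and (c) follows from Lemma 3(b).

In a marked layer, a surviving history takes the second branch at the marked step. If we start from $(T,\mathbb 1)$, Lemma 3(a) bounds the total weight just after that step by $\frac65\kappa$. If we start from $(\emptyset,P)$, this weight is zero unless the support of $P$ has been met by then. In that case Lemma 3(b) bounds it by $\frac652^{-m}q^{|P|-|Q|}$. By Lemma 1, the remaining steps multiply the weight by at most $q^{|Q|}$. This proves Eq. (B3) with $\mu_*=\mu(X)$.

Under the last hypothesis, a final configuration has average value at most $\psi(S)$. Just after the marked step, Eq. (B2) gives $\psi\le7\cdot2^{-m}$ on every surviving history. Lemma 3(c) carries this bound through the remaining steps. ∎

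## C. Proof of Theorem 1

### 1. General cost

Put $X_x=\rho_x$. For the balanced bound, put instead $X_x=\rho_x-\omega$, where $\omega$ is the maximally mixed state. When $\sum_xO_x\propto\mathbb 1$, this changes $C$ only by a constant. In both cases $\mu(X_x)\le1$, since

$$
\mathrm{Tr}[(\rho-\omega)_S^2]=\mathrm{Tr}[\rho_S^2]-2^{-|S|}.
$$

By convexity of the square, it suffices to treat one $x$, and we drop that index. The derivative is

$$
\sum_{P\ne\mathbb 1}c_P\,\xi_P,\qquad \xi_P=\mathrm{Tr}[P\,\partial_\nu\Phi(X)].
$$

**Different Pauli strings.** Suppose $P$ and $P'$ differ at output qubit $i$. Choose a Pauli matrix $\sigma_i$ that commutes with exactly one of them. Multiply the last perceptron acting on $i$ from the left by $\sigma_i$. Later perceptrons commute with $\sigma_i$, so this reverses the sign of $\xi_P\xi_{P'}$. The average is unchanged if that perceptron is an unmarked $\eta$-design, or if it is marked and $B$ is an $\eta$-design. In these cases

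$$
\langle\xi_P\xi_{P'}\rangle=0. \tag{C1}
$$

The argument can fail only if $l=L$, $B$ is not an $\eta$-design, and $i$ is one of the $k$ outputs of the marked perceptron. We then divide the strings into $4^k$ groups according to their letters on those qubits. Equation (C1) holds within each group, and we apply the Cauchy–Schwarz inequality across groups. In all cases,

$$
\Big\langle\Big(\sum_Pc_P\xi_P\Big)^2\Big\rangle\le K\sum_Pc_P^2\langle\xi_P^2\rangle . \tag{C2}
$$

**A fixed Pauli string.** Let $Y=\Phi_{l-1}\circ\dots\circ\Phi_1(X)$. Equation (B3) applies to $Y$ with $\mu_*=\pi_l$ in each of the three cases:

- If $X$ is a state, then $\mu(Y)\le1$.
- If also $l\ge2$, Lemma 4(b) and $\kappa\le6\cdot2^{-m}$ allow $\mu_*=7\cdot2^{-m}$.
- If $X=\rho-\omega$, Lemma 4(a) gives $\mu(Y)\le\kappa^{l-1}$.

For $l=L$, use the second bound in Eq. (B3). For $l<L$, use the first bound. Since $\partial_\nu\Phi_l(Y)$ is traceless, we can then apply Lemma 4(a) in layers $l+1,\dots,L-1$ and Lemma 4(c) in layer $L$. Either way,

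$$
\langle\xi_P^2\rangle\le\tfrac65\,2^{-m}q^{|P|}\kappa^{L-l}\pi_l .
$$

Inserting this in Eq. (C2) and averaging over $x$ proves Eq. (4). ∎

### 2. Global, local, and marginal costs

The first bound in Eq. (5) follows from $\sum_Pc_P^2=2^{-n}\mathrm{Tr}[O^2]$. For the global cost, with $\phi=|\phi_x\rangle\langle\phi_x|$,

$$
\sum_{P\ne\mathbb 1}q^{|P|}c_P^2\le4^{-n}\,\mathrm{Tr}\Big[(\phi\otimes\phi)\bigotimes_{i=1}^n\big((1-q)\mathbb 1+2qF_i\big)\Big]\le\Big(\frac{1+q}4\Big)^n\le0.41^n .
$$

For the local cost only strings of weight one occur, and their squared coefficients sum to $1/(4n^2)$ on each qubit. This proves Eq. (5).

For the marginal cost, the Cauchy–Schwarz inequality and $C_T\le2$ give $(\partial_\nu C_T)^2\le8\,\mathrm{Tr}[(\partial_\nu\Phi(\rho))_T^2]$. Equation (B3) and Lemma 4(a) give $\mu(\partial_\nu\Phi(\rho))\le\frac65\kappa^{L-l+1}\pi_l$. This proves Eq. (6).

### 3. Lower bound in the output layer

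If $A$ is a 2-design, then $\langle\mathcal V'\rangle=0$, because the range of $\mathcal D$ consists of traceless operators. Hence $\langle\partial_\nu C\rangle=0$. Under the hypotheses of Eq. (11), Eq. (C1) then gives

$$
\mathrm{Var}[\partial_\nu C]=\sum_Pc_P^2\langle\xi_P^2\rangle .
$$

Keep only the three strings supported on the output of the marked perceptron. Later perceptrons leave them unchanged. By Lemma 2(d), the marked perceptron maps $P\otimes P$ to a multiple of $\Omega_U$ with coefficient at least $\gamma/(2D)$.

Just before this perceptron its output qubit is pure, so the state on $U$ has purity at least $2^{-m}=2/D$. The value of $\Omega_U$ is therefore at least $1/D$. Thus $\langle\xi_P^2\rangle\ge\gamma/(2D^2)$, and Eq. (11) follows from $D=2^{m+1}$.

## D. Proof of Theorem 2

Up to a constant, $C=\sum_{P\ne\mathbb 1}\mathrm{Tr}[P\,\Phi(R_P)]$. The mean derivative vanishes as in Section C.3, and the proof of Eq. (C1) is unchanged when the input depends on $P$. Therefore

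$$
\mathrm{Var}[\partial_\nu C]=\sum_{P\ne\mathbb 1}v_P,\qquad v_P=\big\langle\mathrm{Tr}[P\,\partial_\nu\Phi(R_P)]^2\big\rangle .
$$

Fix $P$ and write $f,r,p,\tau$ for $f(P),r(P),p_P,\tau_P$. Set $D=2^{n+1}$ and $\varepsilon=1/(D^2-1)$, so that $a=(1-3\varepsilon)/2$ and $q=(1+\varepsilon)/2$.

### 1. Transfer rules

Let $F$ swap the two copies of the $n$ inputs of a layer, and put $J=\mathbb 1/D$ and $\Omega=F-J$. We average over perceptrons $n,n-1,\dots,1$, contracting each output qubit with $|0\rangle$ directly afterwards. This contraction turns $\Omega_U$ into $\Omega$. Depending on the two-copy operator carried by the output qubit, Eq. (A3) gives the following exact rules:

$$
\begin{aligned}
\text{swap:}&\quad \mathbb 1\mapsto a\mathbb 1+\kappa(1-a)F, && F\mapsto F,\\
\text{identity:}&\quad J\mapsto J, && \Omega\mapsto a\Omega+J,\\
\sigma\otimes\sigma\ \ (\sigma=X,Y,Z):&\quad J\mapsto\varepsilon\Omega, && \Omega\mapsto(a+\varepsilon)\Omega .
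\end{aligned} \tag{D1}
$$

By Lemma 2(d), the marked perceptron keeps only the $\Omega$ component of the result in the basis $(\Omega,J)$ and multiplies it by $\gamma q$.

After $k$ swap steps,

$$
\mathbb 1\mapsto a^k\mathbb 1+\kappa(1-a^k)F. \tag{D2}
$$

Taking $k=n$ gives

$$
\langle\mathrm{Tr}[\Phi_i(X)^2]\rangle=a^n\,\mathrm{Tr}[X]^2+\lambda\,\mathrm{Tr}[X^2] \tag{D3}
$$

for every unmarked layer $i$. Hence $Y=\Phi_{l-1}\circ\dots\circ\Phi_1(R_P)$ satisfies $\langle F[Y]\rangle=p$ and $\mathbb 1[Y]=\tau$. Since $\mathrm{Tr}[Y]^2\le2^n\,\mathrm{Tr}[Y^2]$,

$$
\tau/D\le p/2 . \tag{D4}
$$

Next apply any sequence of the last two rules in Eq. (D1) to $\Omega$, and write the result after $k$ steps as $g_k\Omega+h_kJ$. An identity step sends $(g,h)$ to $(ag,\,g+h)$. A Pauli step sends it to $((a+\varepsilon)g+\varepsilon h,\,0)$. Both preserve nonnegativity and neither increases $2g+h$, so $h_k\le2$. It follows that $ag_k\le g_{k+1}\le g_k/2+2\varepsilon$, and thus

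$$
a^k\le g_k\le2^{-k}+4\varepsilon .
$$

Write $\simeq$ for equality up to a factor $1+\mathcal O(2^{-n})$ with an absolute implied constant. We have shown that

$$
g_k\simeq a^k\simeq2^{-k}\qquad(0\le k\le n). \tag{D5}
$$

In the output layer the operator on the inputs starts as $\mathbb 1=DJ$, and perceptrons $n,\dots,r+1$ leave it unchanged. Perceptron $r$, if unmarked, turns it into $D\varepsilon\,\Omega$. Note that $D\varepsilon=q2^{-n}$.

### 2. Parameter in a hidden layer

Let $l<L$. After the whole output layer, the coefficient of $F$ is $q2^{-n}g_{r-1}$. Multiples of $\mathbb 1$ do not contribute, since the differentiated operator is traceless. By Eq. (D3), layers $L-1,\dots,l+1$ contribute a factor $\lambda^{L-l-1}$.

In layer $l$ every output carries a swap. By Eq. (D2), perceptrons $n,\dots,j$ produce $\gamma q\kappa(1-a^{n-j+1})\,\Omega$. We apply the remaining $j-1$ swap steps to $\Omega=F-\mathbb 1/D$ and evaluate on $Y$. This gives

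$$
v_P=\gamma q^22^{-n}g_{r-1}\,\lambda^{L-l-1}\kappa(1-a^{n-j+1})\Big[\Big(1-\frac{\kappa(1-a^{j-1})}D\Big)p-\frac{a^{j-1}\tau}D\Big]. \tag{D6}
$$

By Eqs. (D4) and (D5), the bracket is $\simeq p-2^{-n-j}\tau$, which lies between $p/2$ and $p$. Also $q\simeq\frac12$ and $\kappa\simeq\lambda$. Hence $v_P\simeq\gamma2^{-n-1-r}s_P$.

### 3. Parameter in the output layer

Let $l=L$. If $r<j$, the marked perceptron acts on $\mathbb 1$ and $v_P=0$. Otherwise perceptrons $n,\dots,j$ produce $\gamma q^22^{-n}g_{r-j}\,\Omega$. Restart the recursion from $\Omega$, and let $(g',h')$ be its value after perceptrons $j-1,\dots,1$. Then

$$
v_P=\gamma q^22^{-n}g_{r-j}\big[g'(p-\tau/D)+h'\tau/D\big]. \tag{D7}
$$

Here $g'\simeq2^{1-j}$. The coordinate $h$ is reset by each Pauli step and gains the current value of $g$ at each identity step. With $e=\min\{f,j\}$, the final run of identity steps is at positions $e-1,\dots,1$. So

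$$
h'\simeq\sum_{i=1}^{e-1}2^{-(j-1-i)}=2^{1-j}(2^e-2).
$$

Both terms in Eq. (D7) are nonnegative, so relative errors are preserved in their sum. We obtain

$$
v_P\simeq\gamma\,2^{-n-1-r}\big[p+(2^e-3)\tau/D\big],
$$

which completes the proof of Eq. (9). For $r=j=1$, Eqs. (D6) and (D7) both reduce exactly to the equality in Eq. (10), with $n=m$. The inequality there follows from Eq. (D4).

### 4. Local and global costs

Take one input state, so that $R_P=c_P\rho$ and $\tau_P=c_P^2$. For $l=1$ we have $p_P\le c_P^2$, with equality for a pure input. For $l\ge2$, Eqs. (D3) and (D4) give

$$
2^{-n}c_P^2\le p_P\le(a^n+\lambda)c_P^2\le\tfrac52\,2^{-n}c_P^2 .
$$

For a pure input, the nonzero values of $s_P/c_P^2$ in the four rows of the table are therefore of order

$$
1,\qquad 2^{e-n},\qquad \lambda^{L-1},\qquad 2^{-n}\lambda^{L-l}.
$$

These remain upper bounds for a mixed input.

**Local cost.** Here $f=r$, so $e=j$ whenever $r\ge j$. The squared coefficients at each position sum to $1/(4n^2)$. Summing $2^{-r}$ over $r\ge j$ in the first two rows, and over all $r$ in the last two, gives the local column.

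**Global cost.** For a product target, the $c_P^2$ with any given nonempty support sum to $4^{-n}$. There are $2^{r-1}$ supports with last position $r$. For $r\ge j$, the average of $2^e$ over these supports is

$$
\sum_{f=1}^{j-1}2^{-f}2^f+2^{1-j}2^j=j+1 .
$$

Summing over $r$ gives the global column.

For an arbitrary target, the $c_P^2$ of nonidentity strings supported in an interval $[e,r]$ sum to at most $4^{-n}2^{r-e+1}$. This follows from Eq. (A1), because purities are at most one. Using this bound for each $e\le j\le r$ in the second row, and with $e=1$ in the other rows, gives the same upper bounds. Convexity of the square extends all upper bounds to $N>1$. ∎

## E. Proof of Theorem 3

Write $\partial_sC=\sum_V\zeta_V(H_V)$, where $\zeta_V(H)$ is the derivative when only $V$ moves, with generator $H$. Minkowski's inequality gives

$$
\langle(\partial_sC)^2\rangle^{1/2}\le\sum_V\langle\zeta_V(H_V)^2\rangle^{1/2}. \tag{E1}
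$$

**(a)** For fixed $H$, the quantity $\zeta_V(H)$ is twice the derivative in Theorem 1 with $A=V$, $B=\mathbb 1$, and $\Gamma=-H$. Condition (i) holds and $K\le4$. Thus

$$
\langle\zeta_V(H)^2\rangle\le32\cdot2^{-m}\kappa^{L-l}\pi_l\|O\|_q^2
$$

for $V$ in layer $l$. Inserting this in Eq. (E1) proves (a).

**(b)** Fix one training example and one Pauli string $P$. By Eq. (A2), the averaged two-copy operator that reaches $V$ is a nonnegative combination of terms $R\otimes R$. For each term, Lemma 2(c) bounds the differentiated step by $4\beta\,\Omega_U$. In the setting of Theorem 2 with $\gamma=1$, the same step gives $q\beta\,\Omega_U\succeq\frac12\beta\,\Omega_U$.

Together with Eq. (C2), this shows that $\langle\zeta_V(H)^2\rangle$ is at most $32$ times the corresponding variance in Theorem 2. By convexity, the table bounds it, up to a constant, for every training set.

For $L=1$, Eq. (E1) gives $\mathcal O(n^38^{-n})$ for the global cost. For the local cost the sum over $j$ is geometric, which gives $\mathcal O(n^{-2}2^{-n})$.

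For $L\ge2$, the output layer contributes $\mathcal O(n^24^{-n})$ to the right side of Eq. (E1) for the global cost, and $\mathcal O(2^{-n})$ for the local cost. The other layers together contribute at most the same order, because $\sum_{k\ge1}\lambda^{k/2}=\mathcal O(2^{-n/2})$. Squaring proves (b).

**(c)** The function $\zeta_V$ is linear, and the squared Pauli coefficients of $H_V$ sum to at most one. For every realization of the network, the Cauchy–Schwarz inequality gives

$$
\zeta_V(H_V)^2\le\sum_R\zeta_V(R)^2,
$$

where $R$ runs over the at most $4^M$ Pauli strings on the support of $V$. Each $R$ is a fixed admissible generator, so the bounds above apply to each term. Equation (E1) completes the proof. ∎
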